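# Sharp Generalization Rates for Progressively Personalized Federated Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

A progressively personalized ensemble gives each of $K$ clients a weighted sum of $T$ networks, each made of a shared body and a private head. The generalization bound of Emrani, Najafi and Motahari charges for all $T$ bodies and all $T$ heads. We show that if each client's ensemble weights have $\ell_1$ norm at most $\Lambda$, only the $K\Lambda^2$ largest bodies and the $\Lambda^2$ largest heads contribute, and no logarithm of the sample size appears. For ReLU networks, the cost of a head is moreover independent of the depth of the body. For general Lipschitz activations we show that it is not. Minimax lower bounds, valid even for centralized and improper learners, match both bounds up to constant factors when the architectural parameters are polynomially related.

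**Keywords:** personalized federated learning, boosting, minimax rates

## 1. Introduction

Clients in a federation often have too little data to learn alone, and distributions too different to use a single model. A common compromise is to share the lower layers of a network and keep the upper layers private [2]. Emrani, Najafi and Motahari [1] extend this design to an ensemble, called PPFE. Its stage $t$ personalizes the last $t-1$ layers, and each client combines the $T$ stages with its own weights.

Their main theorem controls the uniform deviation $\Delta$ between training risk and population risk. Let the networks have depth $L$, let stage $t$ have $S_t$ shared and $p_t$ personal parameters, and let $\bar n$ be the harmonic mean of the local sample sizes. Apart from a confidence term, their proof gives

$$
\Delta^2\lesssim \frac{\log(K\bar n)+\widetilde O(L)}{\bar n}\Big[T+\sum_{t=1}^T\Big(\frac{S_t}{K}+p_t\Big)\Big]. \tag{1}
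$$

The statement in [1] drops $\widetilde O(L)$ as negligible when $K\bar n\to\infty$. We show that this term is necessary at finite sample sizes.

The bound (1) is not accompanied by a lower bound. It leaves open whether every stage must be paid for, and whether a shallow head must pay for the depth of the whole network.

### 1.1 Our Contribution

We answer both questions. Let $\mathrm{Top}_m(x)$ be the sum of the $\min(m,T)$ largest among $x_1,\dots,x_T$. Let $a_t$ and $b_t$ be the capacities of the body and head of stage $t$, let $\Lambda$ bound the $\ell_1$ norm of each client's weights, and put $s=\lfloor\Lambda^2\rfloor$. We prove that

$$
\mathbb E\Delta\lesssim\Big(\frac{\mathrm{Top}_{Ks}(a)}{K\bar n}+\frac{\mathrm{Top}_{s}(b)}{\bar n}\Big)^{1/2}. \tag{2}
$$

We then compute the capacities of deep networks and prove matching lower bounds.

The table compares the results for the architecture studied in [1], with body width $W$, head widths $Wt^{-\alpha}$ and $n$ samples per client. It takes $\alpha\le1/2$ and lists the squared rate in units of $W^2\log W/n$, under the assumptions of Corollary 1.

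| Result | Squared rate | Matching lower bound |
|---|---|---|
| Bound (1) | $\big(L+\frac{\log(Kn)}{\log W}\big)\big(\frac{LT}{K}+T^{2-2\alpha}\big)$ | none given |
| This paper, any Lipschitz activation | $L^2\min(\frac TK,\Lambda^2)+LT^{1-2\alpha}\min(T,\Lambda^2)$ | yes, for some activation |
| This paper, ReLU | $L^2\min(\frac TK,\Lambda^2)+T^{2-2\alpha}\min(T,\Lambda^2)$ | yes |

The setting of [1] corresponds to $\Lambda\asymp T$. There we remove $\log(Kn)$ and, for ReLU, improve the personal term by the factor $L/T$. For normalized weights ($\Lambda=1$) and ReLU, the personal term improves by the factor $L$, and the shared term stops growing at $T=K$.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results, and Section 5 concludes. All proofs are in Appendix A.

## 2. Related Works

### 2.1 Shared Representations and Personalization

The split into a shared cost, divided by the number of tasks, and a personal cost goes back to Baxter [3]. Chain rules for Gaussian averages refine it [4, 5], the harmonic mean appears in bounds for unbalanced tasks [6], and sharp rates are known for shared linear subspaces [7]. These works concern a single shared representation.

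Two results are closer to ours. Mansour et al. [8] let each client select one of $T$ shared models of pseudo-dimension $d$, and obtain the squared rate $Td/(Kn)+(\log T)/n$ up to a logarithm. Maurer, Pontil and Romera-Paredes [9] treat linear dictionaries with task-specific coefficients. We use their device of reducing to one atom per task and then bounding a union of classes.

### 2.2 Generalization of Ensembles

For one task, margin theory replaces the number of stages by the squared inverse margin [10, 11], and a tight bound for AdaBoost is now available [14]. Deep boosting [12] allows base classes of different complexities. Koltchinskii, Panchenko and Lozano [13] divide an ensemble into a part charged by dimension and a part charged by margin. Our proof also divides the ensemble, but by capacity, and at different thresholds for bodies and heads. Hadamard matrices were used for lower bounds on voting classes by Alon et al. [15].

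### 2.3 Capacity of Deep Networks

Layerwise counting of sign patterns and bit extraction are due to Bartlett, Maiorov and Meir [16] and Bartlett et al. [17]. The capacity $W^2L^2\log W$ of a single network is known [18], and Ou and Bölcskei [19] determine its metric entropy under bounded weights. Lemmas 3 and 4 adapt these techniques, and we claim no novelty for single networks. The new results are the bound (2), its tightness for deep ensembles, and the separation between ReLU and general activations.

## 3. Preliminaries

Client $k\in[K]$ holds $n_k$ independent samples from $P_k$, and $\bar n=K/\sum_k n_k^{-1}$. The loss $\ell(y,\cdot)$ is $1$-Lipschitz with values in $[0,1]$. For $h=(h_1,\dots,h_K)$, let $\mathcal L(h)$ and $\widehat{\mathcal L}(h)$ be the averages over clients of the population and empirical risks. We assume that all suprema below are measurable. The letters $c,C$ denote positive universal constants.

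Stage $t$ has a class $\Psi_t$ of bodies and a class $\Phi_t$ of $[-1,1]$-valued heads. For $\Lambda\ge1$, the class $\mathcal H_\Lambda$ consists of all tuples

$$
h_k=\sum_{t=1}^T\beta_{k,t}\,g_{k,t}\circ f_t,\qquad f_t\in\Psi_t,\quad g_{k,t}\in\Phi_t,\quad \sum_t|\beta_{k,t}|\le\Lambda .
$$

In [1], the loss, its Lipschitz constant, the stage outputs and the individual weights are bounded by constants. After rescaling, that class lies in $\mathcal H_\Lambda$ with $\Lambda=O(T)$. We study

$$
\Delta=\sup_{h\in\mathcal H_\Lambda}|\mathcal L(h)-\widehat{\mathcal L}(h)|,
$$

which is the quantity bounded in the proof of [1]. Every output $\hat h\in\mathcal H_\Lambda$ satisfies $\mathcal L(\hat h)\le\widehat{\mathcal L}(\hat h)+\Delta$. If $\hat h$ minimizes $\widehat{\mathcal L}$ to accuracy $\eta$, the gap $\widehat{\mathcal L}(\hat h)-\inf\mathcal L$ defined in [1] is at most $\Delta+\eta$ in absolute value.

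**Definition 1.** Numbers $a_t\ge0$ and $b_t\ge\log(eT\Lambda)$ are *capacities* of stage $t$ if the following hold for every $\varepsilon\in(0,1]$.

1. $\Psi_t$ has an $\varepsilon/\Lambda$-cover by at most $(e/\varepsilon)^{a_t}$ of its members, in the pseudometric $d_t(f,f')=\sup_{g\in\Phi_t}\|g\circ f-g\circ f'\|_\infty$.
2. For each $f\in\Psi_t$ and each empirical measure $\mu$, the class $\Phi_t\circ f$ has an $\varepsilon/\Lambda$-cover in $L_2(\mu)$ by at most $(e/\varepsilon)^{b_t}$ of its members.

**Networks.** Each stage is a network with $L$ affine layers, inputs in $[-1,1]^d$, and parameters in $[-B,B]$, where $B\ge1$. All widths, including $d$, are at most $W$. The activation $\sigma$ is $\rho$-Lipschitz with $|\sigma(0)|\le\rho$, where $\rho\ge1$. The scalar output is clipped to $[-1,1]$. Put $G=3\rho BW$.

The last $L_t<L$ affine layers form the head and have $p_t$ parameters. The remaining layers form the body and have $S_t$ parameters. In PPFE, $L_t=t-1$.

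The architecture is *regular* if the hidden layers of each head, and the representation it receives, have a common width $w_t\le W$, while all other hidden layers have width $W$. Then $S_t\le2W^2L$ and $p_t\le2w_t^2L_t$.

## 4. Theoretical Guarantees

Throughout, $s=\lfloor\Lambda^2\rfloor$.

### 4.1 Non-Asymptotic Generalization Bound

**Theorem 1 (Main result).** *For any capacities $a_t,b_t$, the bound (2) holds with a universal constant. Moreover, with probability at least $1-\zeta$,*

$$
\Delta\le C\Big(\frac{\mathrm{Top}_{Ks}(a)}{K\bar n}+\frac{\mathrm{Top}_s(b)}{\bar n}\Big)^{1/2}+\Big(\frac{\log(1/\zeta)}{2K\bar n}\Big)^{1/2}.
$$

This is stronger than the better of the two classical arguments. Take equal capacities $a_t=a$ and $b_t=b$, with $K\ge T$. For $\bar n\Delta^2$, parameter counting gives $Ta/K+Tb$, and the convex-hull argument gives $\Lambda^2(Ta/K+b)$. Theorem 1 gives $Ta/K+\Lambda^2b$. When $T=\Lambda^4$ and $a/K=b/\Lambda^2$, this is smaller than both by a factor of order $\sqrt T$.

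**Theorem 2 (Deep networks).** *For the networks of Section 3, Theorem 1 holds with*

$$
a_t=2S_t(L\log G+\log\Lambda),\qquad b_t=2p_t(L\log G+\log\Lambda)+\log(eT\Lambda).
$$

*If $\sigma$ is the ReLU, one may instead take*

$$
b_t=Cp_tL_t\log(ep_t\Lambda)+\log(eT\Lambda),
$$

*where the first term is zero if $L_t=0$.*

**Remark 1 (Data-dependent weights).** PPFE does not fix $\Lambda$ in advance. Apply Theorem 2 at $\Lambda=2^j$ with failure probability $\zeta/((j+1)(j+2))$, for each $j\ge0$. The bound then holds for all $\Lambda$ simultaneously, with a larger $C$ and with $O(\log\log(4\Lambda))$ added to $\log(1/\zeta)$.

### 4.2 Analysis of Tightness

For the lower bounds, labels are $\pm1$ and $\ell(y,z)=(1-y\,\mathrm{clip}(z))/2$. A learning rule may see all the data and output arbitrary functions.

**Theorem 3 (Lower bound).** *There are universal constants $c,C_0$ with the following property. Consider a regular architecture with $W,L,w_t\ge C_0$, $T\le L$ and $L_t\le L/2$, and let $n_k=n$ for all $k$. Put $\underline a=W^2L^2\log W$. Let $\underline b_t=0$ if $L_t<C_0$, and otherwise let*

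- *(a) $\underline b_t=w_t^2L_t^2\log w_t$, if $\sigma$ is the ReLU;*
- *(b) $\underline b_t=w_t^2L_tL\log W$, if $\sigma$ is a certain nondecreasing $1$-Lipschitz function with $\sigma(0)=0$, which depends only on $W$ and $L$.*

*Then for every $\Lambda\ge1$ and every learning rule $\hat h$ there are $P_1,\dots,P_K$ such that*

$$
\mathbb E\mathcal L(\hat h)-\inf_{\mathcal H_\Lambda}\mathcal L\ \ge\ c\min\Big\{1,\Big(\frac{\min(T,Ks)\,\underline a}{Kn}+\frac{\mathrm{Top}_s(\underline b)}{n}\Big)^{1/2}\Big\}.
$$

*The supremum of $\mathbb E\Delta$ over distributions is at least half of the right side.*

**Corollary 1 (Progressive architectures).** *Consider the regular architecture with $L_t=t-1$ and $w_t=\lceil Wt^{-\alpha}\rceil$, where $\alpha\in[0,1]$, and let $n_k=n$. Assume that $C\le T\le L$, that $w_T\ge C$, and that $W,L,B,\Lambda\le w_T^\kappa$ for some $\kappa$. For ReLU, the worst-case value of $\mathbb E\Delta$ and the minimax excess risk both equal*

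$$
\min\Big\{1,\ W\sqrt{\frac{\log W}{n}}\,\Big[L^2\min\Big(\frac TK,\Lambda^2\Big)+T^{2-2\alpha}\min(T,\Lambda^2)\Big]^{1/2}\Big\}
$$

*up to factors that depend only on $\kappa$. For $\alpha\le1/2$, the worst case over activations with $\rho=1$ is given by the same formula with $LT^{1-2\alpha}$ in place of $T^{2-2\alpha}$.*

**Remark 2 (The depth term in (1)).** Take $T=1$, $K=2$, a fixed large $W$, and $n=\lceil\underline a\rceil$. By Theorem 3, the worst-case $\mathbb E\Delta$ stays bounded below as $L\to\infty$. Without $\widetilde O(L)$, the right side of (1) would tend to zero. So that term cannot be dropped from a bound on $\Delta$. Likewise, the personal term in the corollary of [1] is stated to be independent of $L$. By Corollary 1, such independence holds for ReLU, with a different power of $T$, and fails for general Lipschitz activations.

## 5. Conclusion

The statistical cost of a personalized ensemble is that of its $K\Lambda^2$ largest bodies, shared among the clients, plus that of its $\Lambda^2$ largest heads. For progressive architectures this determines the minimax rate up to constants. Our lower bounds assume equal sample sizes and reduction of the heads by width rather than by rank. We do not analyze the optimization error of PPFE.

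## Appendix A. Theoretical Analysis: Complete Proofs

Section A.1 collects facts on Rademacher averages, Section A.2 treats networks, and Section A.3 proves the main results.

### A.1 Preliminaries

Fix the sample and put $\omega=1/(K\bar n)=\sum_k1/(K^2n_k)$. For a tuple $v=(v_1,\dots,v_K)$ of functions, let $\|v_k\|_k$ be the empirical $L_2$ norm of client $k$, and let $\|v\|=\max_k\|v_k\|_k$. With independent uniform signs $\xi_{k,i}$, define

$$
\langle\xi,v\rangle=\sum_k\frac1{Kn_k}\sum_i\xi_{k,i}\,v_k(X_i^{(k)}),\qquad \mathrm{Rad}(V)=\mathbb E_\xi\sup_{v\in V}\langle\xi,v\rangle .
$$

We use the same notation for tuples of losses, which also depend on the labels.

**Lemma 1.**

- *(a) Let $D\ge1$. If $\|v\|\le R$ on $V$, and $V$ has an $R\varepsilon$-cover of size at most $(e/\varepsilon)^D$ for every $\varepsilon\in(0,1]$, then $\mathrm{Rad}(V)\le CR\sqrt{\omega D}$.*
- *(b) For every fixed tuple $v^0$, $\mathrm{Rad}(\ell\circ V)\le\mathrm{Rad}(V)=\mathrm{Rad}(V-v^0)$.*
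- *(c) If $V_1,\dots,V_N$ are $[0,1]$-valued, then $\mathrm{Rad}(\bigcup_jV_j)\le\max_j\mathrm{Rad}(V_j)+\sqrt{2\omega\log N}$.*

*Proof.* All tools are in [21]. The increment $\langle\xi,v-v'\rangle$ is sub-Gaussian with variance proxy $\omega\|v-v'\|^2$, so (a) follows from Dudley's entropy integral. Part (b) is the contraction principle together with $\mathbb E\langle\xi,v^0\rangle=0$. For (c), each $\sup_{V_j}\langle\xi,v\rangle$ has bounded differences $2/(Kn_k)$. After centering it is therefore sub-Gaussian with variance proxy $\omega$, and the maximal inequality applies. ∎

For a nonempty $U\subseteq[T]$, let $\mathcal A(U)$ be the set of tuples $(\eta_k\,g_k\circ f_{t_k})_k$ with $t_k\in U$, $\eta_k=\pm1$, $g_k\in\Phi_{t_k}$, and one body $f_t\in\Psi_t$ per stage. Put

$$
D(U)=\max_{U'\subseteq U,\ |U'|\le K}\ \sum_{t\in U'}a_t\ +\ 2K\max_{t\in U}b_t .
$$

**Lemma 2 (One stage per client).**

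- *(a) For every $\varepsilon\in(0,1]$, $\mathcal A(U)$ has a $2\varepsilon/\Lambda$-cover of size at most $(e/\varepsilon)^{D(U)}$. If the bodies are fixed, the first term of $D(U)$ can be omitted.*
- *(b) If $v_k=\sum_{t\in U}\gamma_{k,t}u_{k,t}$ and $\sum_t|\gamma_{k,t}|\le\Gamma$ for all $k$, then for each $\xi$ there are $t_k\in U$ and signs $\eta_k$ with $\langle\xi,v\rangle\le\Gamma\,\langle\xi,(\eta_ku_{k,t_k})_k\rangle$.*

*Proof.* (a) There are at most $(2T)^K\le\exp(K\max_Ub_t)$ choices of stages and signs. Given these, at most $K$ bodies are in use. Round each of them by Definition 1(1). Then round each client's head, on the rounded body, by Definition 1(2). Each rounding costs $\varepsilon/\Lambda$.

(b) Choose $t_k$ to maximize $|\sum_i\xi_{k,i}u_{k,t}(X_i^{(k)})|$, and let $\eta_k$ be the sign of this sum. ∎

### A.2 Special Tools for Deep Neural Networks

**Lemma 3.** *The numbers in Theorem 2 are capacities.*

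*Proof. General activations.* By induction, the units of layer $l$ are bounded by $G^l$, since $\rho(WBG^{l-1}+B)+\rho\le G^l$. Change every parameter by at most $\eta$, staying in $[-B,B]$. The resulting change $E_l$ in layer $l$ satisfies

$$
E_l\le\rho\big(WB\,E_{l-1}+\eta(WG^{l-1}+1)\big)\le\tfrac G3E_{l-1}+\tfrac23\eta G^l .
$$

Hence $E_L\le\eta G^L$. Take $\eta=\varepsilon/(\Lambda G^L)$. A grid of at most $2B/\eta\le\Lambda G^{L+1}/\varepsilon$ values per parameter then suffices. Applying this to the body alone, and to the head alone, gives the first two capacities.

*ReLU heads.* Let $p=p_t$, assume $L_t\ge1$, and put $V=pL_t\le p^2$. We use [20, Theorem 8.3]: $M\ge p$ polynomials of degree at most $D$ in $p$ variables have at most $2(2eMD/p)^p$ sign patterns. Padding with zero polynomials gives the bound $2(2eMD)^p$ for every $M\ge1$.

Fix the body, $m$ inputs, and $\delta\in(0,1]$. Once the activation patterns of the earlier head layers are fixed, the pre-activations of the next layer are polynomials of degree at most $L_t\le p$ in the head parameters. At a hidden layer we record at most $mp$ signs. At the output we record the comparisons with the thresholds $j\delta$, $|j|\le\lceil1/\delta\rceil$, which are at most $5m/\delta$ signs. The number of records is therefore at most $(20emp^2/\delta)^V$. Heads with the same record have clipped outputs within $\delta$ at all $m$ inputs.

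We remove the dependence on $m$ by Dudley's sampling argument [22]. Let $N\ge2$ members of $\Phi_t\circ f$ be pairwise more than $2\delta$ apart in $L_2(\mu)$. Any two of them differ by more than $\delta$ on a set of measure at least $3\delta^2/4$. Draw

$$
m=\lceil\tfrac83\delta^{-2}\log N\rceil\le5\delta^{-2}\log N
$$

points from $\mu$. A given pair fails to differ by more than $\delta$ at some drawn point with probability at most $N^{-2}$. So for some draw all $N$ records are distinct, and $x=\log N$ satisfies

$$
x\le V\log(100ep^2\delta^{-3}x).
$$

Since $V\log x\le x/2+V\log(2V)$, we obtain $x\le2V\log(200ep^4\delta^{-3})$. Take $\delta=\varepsilon/(2\Lambda)$. A maximal separated set is then an $\varepsilon/\Lambda$-cover, with $\log N\le CV\log(ep\Lambda)\log(e/\varepsilon)$. ∎

For the lower bounds we need networks that store many bits with parameters in $[-1,1]$. Let $q=2^r\ge2$. A *$q$-program* is a ReLU network of width $O(q)$ with $O(1)$ inputs and outputs. Its *cost* is its depth plus $\sum_l\log_qM_l$, where $M_l$ is the maximum of $1$ and the magnitudes of the parameters of layer $l$.

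A value $z$ can pass through a layer as the pair $z_+,(-z)_+$. Thus costs add under composition, $O(1)$ further values can be carried along, and a network can be padded to any greater depth.

**Lemma 4 (Programs).**

- *(a) A $q$-program of cost $H$ is computed exactly by a ReLU network of width $O(q)$ and depth $O(H)$, with parameters in $[-1,1]$.*
- *(b) Division with remainder of integers $0\le j<q^D$ by a fixed integer $1\le N\le q^D$ has cost $O(D^2)$.*
- *(c) For any array $\theta\in[0,1]^{H\times q\times q}$, the map $(i,v,v')\mapsto\theta_{ivv'}$ on integer indices has cost $O(H)$.*
- *(d) Any function from $\{0,\dots,H^2q^2r-1\}$ to $\{0,1\}$ has cost $O(H)$.*

*Proof.* (a) Divide the weights of layer $l$ by $M_l$ and its biases by $M_1\cdots M_l$. This divides the output by $M=\prod_lM_l\le q^H$.

To multiply a value $z\ge0$ by $M$, write $M=\lambda q^j$ with $\lambda\le1$ and $j=\lceil\log_qM\rceil$. Form $q$ copies of $\lambda z$, and let each unit of each subsequent layer sum the $q$ preceding units. This *amplifier* has $j+1$ layers, and none of its units exceeds $Mz$. Apply it to the positive and negative parts of each output.

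The remaining parts use the following identities. For integers $z$ and $x$,

$$
\mathbf 1\{z\ge x\}=(z-x+1)_+-(z-x)_+,\qquad \mathbf 1\{z=x\}=\mathbf 1\{z\ge x\}-\mathbf 1\{z\ge x+1\}.
$$

For $z\in[0,q]$ and $\iota\in\{0,1\}$, we have $z\iota=(z-q(1-\iota))_+$.

(b) Use long division. For $i=D-1,\dots,0$, the next digit of the quotient is $\sum_{x=1}^{q-1}\mathbf 1\{j\ge xNq^i\}$. Subtract $Nq^i$ times this digit from $j$, and add $q^i$ times it to the quotient. Each step has cost $O(D)$.

(c) A single $q\times q$ table has cost $O(1)$, because

$$
\theta_{vv'}=\sum_{x'}\Big(\sum_x\theta_{xx'}\mathbf 1\{v=x\}+\mathbf 1\{v'=x'\}-1\Big)_+ .
$$

Evaluate the $H$ tables in turn. After each, add its value times $\mathbf 1\{i=0\}$ to an accumulator, and decrease $i$ by one.

(d) By (b), split the argument into indices $(i,v,v',\pi,\pi')$ with ranges $H,q,q,H,r$. This has cost $O((1+\log H)^2)=O(H)$. Pack the $r$ function values belonging to $(i,v,v',\pi)$ into the binary digits of an integer $z_{ivv'\pi}<q$. Use (c) to retrieve

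$$
y=\sum_{\pi=0}^{H-1}z_{ivv'\pi}\,(2q)^{-\pi-1}.
$$

We have $2qy=z+y'$, where $z$ is the leading digit and $y'\in[0,1/2)$ encodes the remaining digits. Therefore

$$
z=\sum_{x=1}^{q-1}\big[(4qy-2x+1)_+-(4qy-2x)_+\big],\qquad y'=2qy-z,
$$

at cost $O(1)$. Extract the $H$ digits in turn, and keep digit number $\pi$ with a counter as in (c). One last table returns its binary digit number $\pi'$. ∎

A *block* consists of $Q$ stages and $m$ *addresses*, where $Q$ is a power of two. We identify its stages with the rows of a $Q\times Q$ Hadamard matrix $\mathsf H$. Its *points* are the $Qm$ pairs $(u,j)$ with $0\le u<Q$ and $0\le j<m$.

**Lemma 5 (Storage).** *In either case of Theorem 3 there are integers $m_{\rm sh}\ge c\underline a$ and $m_t\ge c\underline b_t$, all at most $(WL)^3$, with the following property. Take blocks with disjoint sets of stages and at most $(WL)^3$ addresses each. Their points can be identified with distinct inputs so that, for arbitrary signs $\chi_{t,j}$, a stage $t$ of a block with $m$ addresses can output*

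$$
\mathsf H_{t,u}\,\chi_{t,j}\ \text{ at each point $(u,j)$ of its block},\qquad 0\ \text{ at the points of other blocks}.
$$

*This is possible*

- *(S) with a head that does not depend on $\chi$, if $m\le m_{\rm sh}$;*
- *(P) with a body that does not depend on $\chi$, if $m\le m_t$.*

*Proof.* Fix a large universal constant $C_1$, and then take $C_0$ much larger. Let $q$ and $q_t$ be the largest powers of two not exceeding $W/C_1$ and $w_t/C_1$. Then $q\ge\sqrt W$ and $q_t\ge\sqrt{w_t}$. Programs are converted to networks by Lemma 4(a), and unused depth is padded. Put $m_t=0$ if $L_t<C_0$.

*The decoder.* Number all $N\le(WL)^4$ points consecutively, so that the point $(u,j)$ of a block with offset $o$ has number $J=o+Qj+u$. Its input is $(J/N,0,\dots,0)$.

The body of stage $t$ recovers $J$ and computes the indicator

$$
\iota=\mathbf 1\{J\ge o\}-\mathbf 1\{J\ge o+Qm\}
$$

of its own block. It divides $(J-o-N(1-\iota))_+$ by $Q$ to obtain $j$ and $u$, both of which are $0$ outside the block. It finds $\mathsf H_{t,u}$ by Lemma 4(d) with $H=\lceil\sqrt L\rceil$, and computes $\tau=\iota\,\mathsf H_{t,u}$. Such products are available because

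$$
\tau\chi=|\tau+\chi|-1\qquad\text{for }\tau\in\{-1,0,1\},\ \chi\in\{-1,1\}.
$$

The decoder is a $q$-program of cost $O(\sqrt L+\log^2L)$, so it fits in $L/100$ layers. It remains to output $\tau\chi_{t,j}$.

*Case (a).* For (S), apply Lemma 4(d) in the body with $H=\lfloor L/C_1\rfloor$. This takes at most $L/100$ further layers and gives $m_{\rm sh}=H^2q^2\log_2q$. The head passes the result on.

For (P), the body outputs $j,\tau_+,(-\tau)_+$. The head applies Lemma 4(d) with $q_t$ and $H=\lfloor L_t/C_1\rfloor$, which gives $m_t=H^2q_t^2\log_2q_t$.

*Case (b).* Put

$$
M=\lfloor(L/100)\log_2W\rfloor,\qquad Z_0=M2^M,\qquad Z=W^{\lfloor L/10\rfloor}.
$$

Let $\sigma$ be continuous, with $\sigma(z)=z_+$ for $z\le Z$. For integers $0\le x<2^M$ and $0\le\pi<M$, let its slope on $[Z+Mx+\pi,\ Z+Mx+\pi+1]$ be binary digit number $\pi$ of $x$. Let $\sigma$ be constant beyond $Z+Z_0$. It is nondecreasing and $1$-Lipschitz.

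The construction for (S) is unchanged, since its pre-activations are at most $(2W)^{L/50}\le Z$.

For (P), let $H=\lfloor L_t/C_1\rfloor$ and $m_t=Hq_t^2M$. With three more divisions, the decoder splits $j$ into $(i,v,v',\pi)$ with ranges $H,q_t,q_t,M$. Using amplifiers with at most $L/5+2$ layers, the body outputs the eight nonnegative values

$$
Z_0i,\quad Z_0v,\quad Z_0v',\quad Z_0,\quad Z,\quad \pi,\quad \tau_+,\quad (-\tau)_+ .
$$

Let $x_{ivv'}<2^M$ be the integer whose binary digits are the bits $(1+\chi_{t,j})/2$ of the $M$ addresses with indices $(i,v,v')$. The head runs the network of Lemma 4(c) for $\theta_{ivv'}=x_{ivv'}/2^M$. This network has at most $L_t/50\le L/100$ layers. Each of its biases is replaced by an equal weight on the carried value $Z_0$. By homogeneity, the result is $Z_0\theta_{ivv'}=Mx_{ivv'}$.

Two units now evaluate $\sigma(z+1)$ and $\sigma(z)$ at $z=Z+Mx_{ivv'}+\pi$. Their difference is the required bit, and $O(1)$ further layers give $\tau\chi_{t,j}$.

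Finally, we check that $\sigma$ acts as the ReLU at all other units. The units that build and carry $Z$ never exceed $Z$. The remaining pre-activations are at most

$$
Z_0\cdot LW\cdot(2W)^{L/100}\le W^{3L/50}\le Z,
$$

because each of the three factors is at most $W^{L/50}$. ∎

### A.3 Main Results

**Proof of Theorem 1.** Changing one sample of client $k$ changes $\Delta$ by at most $1/(Kn_k)$. By McDiarmid's inequality, $\Delta\le\mathbb E\Delta+\sqrt{\omega\log(1/\zeta)/2}$ with probability at least $1-\zeta$.

For a fixed $h^*$ we have $\mathbb E|\mathcal L(h^*)-\widehat{\mathcal L}(h^*)|\le\sqrt\omega$. Centering at $h^*$ and symmetrizing the two one-sided suprema gives

$$
\mathbb E\Delta\le4\,\mathbb E\,\mathrm{Rad}(\ell\circ\mathcal H_\Lambda)+\sqrt\omega .
$$

Write $\mathsf a=\mathrm{Top}_{Ks}(a)$ and $\mathsf b=\mathrm{Top}_s(b)\ge1$. It suffices to show, for every sample, that

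$$
\mathrm{Rad}(\ell\circ\mathcal H_\Lambda)\le C\sqrt{\omega(\mathsf a+K\mathsf b)} . \tag{3}
$$

We first fix the large components to accuracy $1/\Lambda$, using only the boundedness of the loss. We then apply contraction to what is left.

*Step 1: the large components.* Let $I$ index the $\min(s,T)$ largest $b_t$. Let $J$ be the union of $I$ with the indices of the $\min(Ks,T)$ largest $a_t$. Then

$$
\sum_{t\in J}a_t\le2\mathsf a,\qquad b_t\le\frac{\mathsf b}{s}\ \ (t\notin I),\qquad a_t\le\frac{\mathsf a}{Ks}\ \ (t\notin J). \tag{4}
$$

*Step 2: cells.* Fix a representation of each $h\in\mathcal H_\Lambda$, and round it using Definition 1 with $\varepsilon=1$.

- For $t\in J$, choose $f_t^0$ with $d_t(f_t,f_t^0)\le1/\Lambda$.
- For $t\in I$ and each $k$, choose $g^0_{k,t}$ with $\|g_{k,t}\circ f_t^0-g_{k,t}^0\circ f_t^0\|_k\le1/\Lambda$.
- For $t\in I$ and each $k$, choose $\beta^0_{k,t}\in T^{-1}\mathbb Z\cap[-\Lambda,\Lambda]$ within $1/T$ of $\beta_{k,t}$. There are at most $3T\Lambda\le e^{2b_t}$ possible values.

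Ensembles with the same rounding form a *cell*. The logarithm of the number of cells is at most $2\mathsf a+3K\mathsf b$. By Lemma 1(c) and (b), it suffices to bound $\mathrm{Rad}(\mathcal C-h^0)$ by the right side of (3) for each cell $\mathcal C$, where

$$
h_k^0=\sum_{t\in I}\beta^0_{k,t}\,g^0_{k,t}\circ f_t^0
$$

is fixed on the cell.

*Step 3: inside a cell.* Put $\tilde g_{k,t}=g^0_{k,t}$ for $t\in I$, and $\tilde g_{k,t}=g_{k,t}$ for $t\in J\setminus I$. Then

$$
\begin{aligned}
h_k-h_k^0={}&\sum_{t\in I}(\beta_{k,t}-\beta^0_{k,t})\,g^0_{k,t}\circ f_t^0
+\sum_{t\in J}\beta_{k,t}\big(g_{k,t}\circ f_t-\tilde g_{k,t}\circ f_t^0\big)\\
&+\sum_{t\in J\setminus I}\beta_{k,t}\,g_{k,t}\circ f_t^0
+\sum_{t\notin J}\beta_{k,t}\,g_{k,t}\circ f_t .
\end{aligned}
$$

We bound the Rademacher average of each nonempty sum by Lemmas 2 and 1(a). By (4), $D(J)\le2\mathsf a+2K\mathsf b$.

1. The coefficients of the first sum have $\ell_1$ norm at most $1$. It contributes at most $\mathrm{Rad}(\mathcal A(J))\le C\sqrt{\omega D(J)}$.
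2. The second sum contributes at most $\Lambda\,\mathrm{Rad}(V)$, where $V=\{v-v':v,v'\in\mathcal A(J),\ \|v-v'\|\le2/\Lambda\}$. This set has $4\varepsilon/\Lambda$-covers of size $(e/\varepsilon)^{2D(J)}$. Lemma 1(a) with $R=4/\Lambda$ cancels the factor $\Lambda$ and gives $C\sqrt{\omega D(J)}$.
3. In the third sum the bodies are fixed and $t\notin I$. By (4), it contributes at most $C\Lambda\sqrt{\omega K\mathsf b/s}$.
4. By (4), $D([T]\setminus J)\le(\mathsf a+2K\mathsf b)/s$. The fourth sum contributes at most $C\Lambda\sqrt{\omega(\mathsf a+K\mathsf b)/s}$.

Since $\Lambda^2\le2s$, adding the four bounds proves (3). ∎

**Proof of Theorem 2.** Combine Theorem 1 and Lemma 3. ∎

**Proof of Theorem 3.** *Step 1: a testing bound.* We will divide the clients into groups and give each group some blocks. Suppose a group holds $n'$ samples in total and its blocks have $N$ points in total. Draw $\nu\in\{\pm1\}^N$ uniformly, independently for different groups. Every client in the group has $X$ uniform on the $N$ points and

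$$
\mathbb E[Y\mid X=x]=\delta\nu_x,\qquad \delta=\tfrac1{32}\min\{1,\sqrt{N/n'}\}.
$$

The risk of a predictor $h_k$ is $\frac12-\frac\delta{2N}\sum_x\nu_x\,\mathrm{clip}(h_k(x))$.

We use Assouad's argument [23]. Flipping one sign $\nu_x$ changes the law of all the data by a Kullback–Leibler divergence of

$$
\frac{n'}N\,\delta\log\frac{1+\delta}{1-\delta}\le\frac{4\delta^2n'}{N}.
$$

By Pinsker's inequality, the total variation distance is at most $\delta\sqrt{2n'/N}\le1/16$. Hence every rule has $\mathbb E[\nu_x\,\mathrm{clip}(\hat h_k(x))]\le1/16$, and its expected risk is at least $\frac12-\frac\delta{32}$.

*Step 2: a comparator.* Give each stage of a block of size $Q$ the weight $1/(4\sqrt Q)$. For an address $j$, let $\nu_j\in\{\pm1\}^Q$ collect the signs at the points $(\cdot,j)$. Store $\chi_{\cdot,j}=\mathrm{sign}(\mathsf H\nu_j)$, breaking ties arbitrarily. The outputs of the ensemble at these points form the vector $U=\mathsf H^\top\chi_{\cdot,j}/(4\sqrt Q)$.

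We have $\|U\|_2^2=Q/16$. A sum of $Q$ uniform signs has expected absolute value at least $\sqrt{Q/3}$, so

$$
\mathbb E[\nu_j^\top U]=\frac{\mathbb E\|\mathsf H\nu_j\|_1}{4\sqrt Q}\ge\frac Q{4\sqrt3}.
$$

Since $|\mathrm{clip}(z)-z|\le z^2/4$,

$$
\mathbb E[\nu_j^\top\mathrm{clip}(U)]\ge\frac Q{4\sqrt3}-\frac Q{64}\ge\frac Q8 .
$$

The comparator thus has expected risk at most $\frac12-\frac\delta{16}$. Provided it belongs to $\mathcal H_\Lambda$, each client in the group contributes an expected excess risk of at least $\delta/32$.

*Step 3: the shared term.* Let $Q$ be the largest power of two not exceeding $\min(s,T)$, and let $\Gamma=\min(K,\lfloor T/Q\rfloor)$. Divide the clients into $\Gamma$ groups of size at most $2K/\Gamma$. Give each group its own block of $Q$ stages and $m_{\rm sh}$ addresses, and let its clients put zero weight on all other stages.

By Lemma 5(S), the bodies can store the signs of the group. Each client's weights have norm $\sqrt Q/4\le\Lambda$, so the comparator is in $\mathcal H_\Lambda$. As $Q\Gamma\ge\frac12\min(T,Ks)$, every group has

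$$
\frac N{n'}\ge\frac{Qm_{\rm sh}\Gamma}{2Kn}\ge c\,\frac{\min(T,Ks)\,\underline a}{Kn}.
$$

*Step 4: the personal term.* Make each client its own group, and let all clients use the same blocks. Order the stages so that $m_{(1)}\ge m_{(2)}\ge\cdots$, and assume $m_{(1)}>0$, since otherwise this term is zero. Let $g^*$ be the largest integer with $2^{g^*+1}-1\le\min(s,T)$.

For $0\le g\le g^*$, form a block from the stages of ranks $2^g,\dots,2^{g+1}-1$, with $m_{(2^{g+1}-1)}$ addresses. Omit blocks without addresses. By Lemma 5(P), one choice of bodies serves all clients, and each client stores its signs in its heads. Each client's weights have norm at most

$$
\frac14\sum_{g\le g^*}2^{g/2}\le2^{g^*/2}\le\Lambda .
$$

For each $g$, the $2^{g+1}$ ranks from $2^{g+1}-1$ to $2^{g+2}-2$ have $m_{(i)}\le m_{(2^{g+1}-1)}$ whenever $i\le T$. By the maximality of $g^*$, these ranges cover $1,\dots,\min(s,T)$. Therefore

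$$
N=\sum_{g\le g^*}2^gm_{(2^{g+1}-1)}\ge\tfrac12\mathrm{Top}_s(m)\ge c\,\mathrm{Top}_s(\underline b),\qquad n'=n .
$$

*Step 5: conclusion.* Use whichever of Steps 3 and 4 gives the larger bound, and fix signs $\nu$ for which the excess risk is at least its average. This proves the first claim. An empirical risk minimizer over $\mathcal H_\Lambda$ has excess risk at most $2\Delta$, which proves the second. ∎

**Proof of Corollary 1.** Under the assumptions, $w_t\asymp Wt^{-\alpha}$, and every logarithm in Theorem 2 is $O_\kappa(\log W)$. Hence $a_t\lesssim W^2L^2\log W$. For ReLU,

$$
b_t\lesssim W^2t^{2-2\alpha}\log W\le W^2T^{2-2\alpha}\log W .
$$

For general activations and $\alpha\le1/2$, we have $b_t\lesssim W^2LT^{1-2\alpha}\log W$. Together with $s\asymp\Lambda^2$ and $\Delta\le1$, these give the upper bounds on $\mathbb E\Delta$, and hence on the excess risk of empirical risk minimization.

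For the lower bounds, apply Theorem 3 to the subclass that uses only the stages $t\le T/2$. These stages satisfy $L_t\le L/2$. A constant fraction of all stages have $T/4<t\le T/2$. Each of them has $L_t\ge C_0$, $w_t\asymp WT^{-\alpha}$ and $\log w_t\ge\kappa^{-1}\log W$. So its $\underline b_t$ is of the same order as the corresponding upper bound on $b_t$, and the two rates agree. ∎
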